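# Near-Optimal Monte Carlo Sampling for Regret Minimization on Every Game Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling makes each iteration of regret minimization in an extensive game cheaper and noisier. We determine this trade-off, up to logarithmic factors, for every decision tree and every budget. Our scheme, *threshold sampling*, touches at most $k$ histories per iteration in expectation and has average regret $O\big(\sqrt{(\ln V+\Gamma\ln n/k)/T}\big)$. Here $V$ counts the player's reduced pure strategies, $n$ counts the leaves of the player's decision tree, and $\Gamma$ is a new structural constant. On every tree, no algorithm that explores the game through a simulator can guarantee better than order $\sqrt{\Gamma/(kT)}$. On some trees the extra logarithm is necessary too. The total cost is never of larger order than the best known bounds for external or outcome sampling, and it can be nearly linear where both are quadratic. In self-play, a predictive variant reaches an $\epsilon$-equilibrium at the same order of cost, with an iteration count proportional to $1/\epsilon$.

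## 1 Introduction

Large extensive games are commonly solved by regret minimization in self-play. Counterfactual regret minimization (CFR) [2] traverses the whole game on each iteration. Lanctot and colleagues [1] showed that a sample of the game is enough. Their main result [1, Theorem 4] concerns *external sampling*, which draws the moves of chance and the opponent and tries all of the player's own actions. It states that, with probability at least $1-p$,

$$R_i^T\le\left(1+\sqrt{2/p}\right)\Delta M_i\sqrt{|A_i|/T}.\tag{1}$$

Here $\Delta$ is the payoff range, $|A_i|$ is the largest number of actions, and $M_i$ lies between the number of information sets and its square root. Sampling thus loses only a constant factor against their bound for CFR. In balanced games, an iteration costs the square root of a full traversal.

Later work improved this in two directions. The first reduces the number of iterations. With exact payoffs, multiplicative weights over the $V$ reduced pure strategies can be run efficiently and has regret $O(\Delta\sqrt{\ln V/T})$ [4]. Fan and colleagues [5] showed that this rate is optimal up to logarithmic factors; see also [6]. Feeding external samples to this method, and applying [3, Proposition 1] to each pure strategy, gives

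$$R_i^T=O\left(\Delta\sqrt{\ln(V/p)/T}\right).\tag{2}$$

Every iteration still pays for a complete external sample.

The second direction samples one play per iteration. With balanced exploration, the number of iterations is nearly linear in the size of the player's decision tree [7, 8], and recent work treats trees that are not known in advance [9, 10]. That size can be far larger than $\ln V$, and each play must be followed from the root.

Schemes between these extremes sample a subset of the player's actions [11, 12]. For a single decision, the corresponding problem is prediction with limited advice [13]. To our knowledge, no scheme has been shown to give nearly the best regret for its cost on an arbitrary tree. Lanctot and colleagues themselves asked which properties of a game should govern the choice of scheme.

In this paper we answer that question with one constant, $\Gamma$. We introduce threshold sampling and show that it retains (2) while touching $O(\Gamma\ln n/\ln V)$ histories per iteration. We then prove that order $\Gamma/\ln V$ histories are necessary on every tree, even for adaptive algorithms. For self-play, we give a variant that needs only a constant factor more iterations than the bound for accelerated full-traversal methods in [4]. We close by comparing the guarantees on example games.

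## 2 Background

We consider finite two-player zero-sum extensive games with perfect recall, in the notation of [1]. Player $i$ has utility $u_i$ with range $\Delta$ and actions $A(I)$ at information set $I$. The contribution of chance and the opponent to the probability of history $h$ is $\pi_{-i}(h)$, and $\pi_{-i}(I)=\sum_{h\in I}\pi_{-i}(h)$.

We treat forced moves as chance moves, so $|A(I)|\ge2$, and we assume that each player has a decision. In algorithms and upper-bound proofs, each $u_i$ is shifted and scaled to $[0,1]$. We omit the index $i$ when one player is under discussion.

### 2.1 Strategies and Equilibria

A **sequence** is a pair $Ia$ with $a\in A(I)$, or the empty sequence $\emptyset$ [14]. The parent of $I$ is the player's last sequence before $I$, and $\mathrm{ch}(s)$ is the set of information sets with parent $s$. These relations define the player's **decision tree**. Let $\mathcal S$ be its set of sequences, let $\mathcal L=\{s:\mathrm{ch}(s)\text{ is empty}\}$ be its leaves, and put $n=|\mathcal L|$. The number of reduced pure strategies is $V=V(\emptyset)$, where

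$$V(s)=\prod_{I\in\mathrm{ch}(s)}\sum_{a\in A(I)}V(Ia).$$

A strategy $\sigma$ has a **realization plan** $x$, where $x(s)$ is the product of the player's action probabilities on the path to $s$. We write $x(I)$ for the value at the parent of $I$. Against a fixed opponent the expected utility is $\langle x,g\rangle$. The entry $g(s)$ of the **payoff vector** is the sum of $\pi_{-i}(z)u_i(z)$ over terminal histories $z$ whose last sequence is $s$.

A **flow** is a nonnegative function $f$ on the decision tree with

$$f(\emptyset)=1,\qquad f(Ia)=f(I),\qquad \sum_{I\in\mathrm{ch}(s)}f(I)=f(s)\quad(s\notin\mathcal L).$$

A flow describes a random choice of the next information set, under which play passes through $s$ with probability $x(s)f(s)$. The probabilities $\pi_{-i}(I)$ satisfy the same constraints with $\le$ in the last one, so some flow dominates them.

The **exploitability** $\epsilon_\sigma$ of a profile is the sum of the two players' gains from best responding.

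### 2.2 Regret Minimization by Sampling

If the player uses $x^t$ and faces payoff vector $g^t$ on iteration $t$, the **average overall regret** is

$$R^T=\frac1T\max_x\sum_{t=1}^T\langle x-x^t,g^t\rangle.$$

The opponent's strategy may depend on $x^t$ and on all earlier samples. The profile $\bar\sigma$ given by the average realization plans satisfies $\epsilon_{\bar\sigma}=R_1^T+R_2^T$.

As in [1], we measure cost by the number of histories touched.

**Definition 1** *An algorithm with **simulator access** knows the players' decision trees and starts at the root. From any history it has touched, it may touch a child at unit cost. At a player's history it chooses the action, and at a chance history it receives a fresh draw. A touch reveals only who moves next, that player's information set, or the terminal utility.*

The **segment** after $s$ starts just after the player takes $s$, or at the root if $s=\emptyset$. It ends at the player's next decision or at a terminal history. Let $c(s)\ge1$ be the largest number of histories in such a segment, counting both ends. We assume these costs are known. Let $d$ be the largest sum of $c$ along a path of the decision tree.

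## 3 Threshold Sampling

External sampling explores all of the player's actions equally often, although some subtrees need far fewer samples than others. We give each sequence its own rate.

**Definition 2** *A **schedule** is a function $r:\mathcal S\to(0,\infty)$ that does not increase along paths from the root. Its **cost** and **width** are*

$$C(r)=\max_{\text{flows }f}\sum_{s\in\mathcal S}c(s)f(s)r(s),\qquad w(r)=\max_x\sum_{s\in\mathcal L}\frac{x(s)}{r(s)}.$$

*The **sampling constant** of the tree is $\Gamma=\min_r C(r)\,w(r)$.*

The product is unchanged when $r$ is rescaled, so finding $\Gamma$ is the convex problem of minimizing $C(r)$ subject to $w(r)\le1$. The minimum exists because feasible schedules satisfy $1\le r(s)\le C(r)$. For a budget $k>0$, let $r_k$ be a minimizer scaled so that $C(r_k)=k$ and $w(r_k)=\Gamma/k$.

Given a schedule, put $b=\lceil r(\emptyset)\rceil$. To sample one **block**, draw $U$ uniformly from $[0,b]$ and perform an external-sampling traversal that enters only sequences with $r(s)\ge U$. Each terminal history $z$ that is reached contributes $u(z)/r(s)$ to its last sequence $s$. The estimate $\tilde g$ is the sum of these contributions over $b$ independent blocks.

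The schedule $r\equiv1$ gives external sampling. Truncating at a random level, with rates chosen to minimize work times variance, is a classical device in simulation; see Rhee and Glynn [15].

**Lemma 1** *$\mathbf E[\tilde g]=g$, and computing $\tilde g$ touches at most $C(r)$ histories in expectation.*

**Proof:** By monotonicity, a block touches a history $h$ with last sequence $s$ with probability $\pi_{-i}(h)r(s)/b$. This gives the first claim. Over all blocks, the expected number of segments entered after $Ia$ is $\pi_{-i}(I)r(Ia)$, and after $\emptyset$ it is $r(\emptyset)$. Dominating $\pi_{-i}$ by a flow gives the second claim. ■

In place of regret matching we use a dilated entropy update [16], with weights matched to the schedule. Let $\rho_I$ be the largest value of $1/r(s)$ over sequences below $I$. For parameters $\alpha,\eta>0$, set

$$\tau_I=\alpha+\rho_I/\eta.$$

These temperatures do not increase along paths. Given $G\in\mathbb R^{\mathcal S}$, define

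$$\Phi_s=G(s)+\sum_{I\in\mathrm{ch}(s)}\Phi_I,\qquad \Phi_I=\tau_I\ln\sum_{a}e^{\Phi_{Ia}/\tau_I},\qquad \sigma(a|I)=e^{(\Phi_{Ia}-\Phi_I)/\tau_I}.\tag{3}$$

Write $\Phi(G)=\Phi_\emptyset$, and let $x[G]$ be the realization plan of $\sigma$. Both of our algorithms start from $G=0$.

**Threshold Sampling.** On each iteration, play $x[G]$, estimate the payoff vector, and add the estimate to $G$. For budget $k$ we use the schedule $\min\{1,r_k\}$. An iteration is then part of a single external-sampling traversal.

**Predictive Threshold Sampling.** Each player uses their own schedule $r_k$ and first computes an estimate $m_i$ against the opponent's plan $x[G_{-i}]$. The players then play $x[G_i+m_i]$, compute fresh estimates against these strategies, and add only the fresh estimates to $G_i$. This is a sampled form of dual extrapolation [17, 18].

## 4 Theoretical Analysis

We first relate $\Gamma$ to simpler quantities. Let $W(s)$ be the largest number of leaves at or below $s$ that one pure strategy can reach. Thus $W(s)=1$ at a leaf, and otherwise $W(s)=\sum_{I\in\mathrm{ch}(s)}\max_aW(Ia)$. Let $C_{\rm es}$ be the cost of the schedule $r\equiv1$.

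**Theorem 1** *With $\Gamma_0=\sum_s c(s)W(s)$,*

$$\Gamma_0\le\Gamma\le\min\{\,2\Gamma_0\log_2(2n),\ C_{\rm es}\log_2V,\ nd\,\}.$$

*A schedule meeting the first upper bound can be computed in $O(|\mathcal S|\log n)$ operations.*

Any schedule may replace the minimizer in the next two theorems, with its own product $C(r)w(r)$ in place of $\Gamma$. Our main result is the following.

**Theorem 2** *Fix $k>0$, $T\ge1$ and $p\in(0,1]$. Threshold sampling touches at most $k$ histories per iteration in expectation. With the parameters of Section A.4, against any opponent and with probability at least $1-p$,*

$$R^T\le27\,\Delta\sqrt{\frac{\ln(2V/p)+(\Gamma/k)\ln(2n/p)}{T}}.$$

For fixed $p$, the budget $k=\Gamma\ln n/\ln V$ gives the rate (2). Regret $\epsilon\Delta$ then takes $O(\ln V/\epsilon^2)$ iterations and $O(\Gamma\ln n/\epsilon^2)$ touches in total.

The total is never of larger order than that of external sampling under (2), because each iteration is part of an external sample. By Theorem 1, it is also $O(nd\ln n/\epsilon^2)$, the cost of following $n\ln n/\epsilon^2$ plays. Finally, $\ln V$ and $n$ are both at most $M_i^2|A_i|$, so the budget $k=d\ln(2n)$ already gives (1) up to a constant.

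In self-play the first term falls faster.

**Theorem 3** *Predictive threshold sampling touches at most $4k$ histories per iteration in expectation. With the parameters of Section A.5 and probability at least $1-p$,*

$$\epsilon_{\bar\sigma}\le\Delta\sum_{i=1}^2\left(\frac{8\ln V_i}{T}+74\sqrt{\frac{\Gamma_i\ln(10n_i/p)}{kT}}\right).$$

Exploitability $\epsilon\Delta$ therefore takes $O(\ln(V_1V_2)/\epsilon)$ iterations and $O\big(\sum_i\Gamma_i\ln(n_i/p)/\epsilon^2\big)$ touches.

Our last result shows that $\Gamma$ cannot be replaced by anything of smaller order, on any tree. The assumption $c\ge3$ is for convenience, since tripling all costs only triples $\Gamma$.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. For every decision tree and all integer costs $c(s)\ge3$, there is a distribution over zero-sum games, each giving player 1 this tree and these costs, such that every algorithm with simulator access that touches at most $K$ histories in expectation satisfies:*

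*(a) if it outputs a profile $\sigma$, then $\mathbf E[\epsilon_\sigma]\ge c_0\Delta\min\{1,\sqrt{\Gamma/K}\}$;*

*(b) if it plays as player 1 for $T$ iterations, then against some opponent $\mathbf E[R_1^T]\ge c_0\Delta\min\{1,\sqrt{\Gamma/K}\}$.*

*For one information set with $n$ actions and $c\equiv3$, the same holds with $\Gamma\ln n$ in place of $\Gamma$.*

With $K=kT$, part (b) matches the sampling term of Theorem 2 within $O(\sqrt{\ln n})$ on every tree, and within a constant for a single decision. In particular, the least budget that achieves the rate $\sqrt{\ln V/T}$ lies between constant multiples of $\Gamma/\ln V$ and $\Gamma\ln n/\ln V$.

The lower bound concerns guarantees stated in terms of one player's tree. It does not prescribe the other player's tree or the number of histories. All proofs are in the appendix.

## 5 Example Games

The comparisons here are analytical; we report no experiments.

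Suppose first that the player makes $j$ decisions with $A$ actions each, and that each follows one of $B\ge2$ observations. With bounded segment costs, $n=(AB)^j$, $W(\emptyset)=B^j$ and $C_{\rm es}=\Theta(A^j)$. Hence $n\le\Gamma\le C_{\rm es}W(\emptyset)=O(n)$. On these balanced trees, external sampling is an optimal schedule up to a constant.

Imbalance changes the picture. Suppose chance either deals each player one of $m$ types, followed by one binary choice each, or starts an alternating stop-or-continue game with $m$ turns per player. A hidden chance outcome may affect all payoffs. Then $\ln V$, $n$, $d$, $C_{\rm es}$ and $M_i$ are all $\Theta(m)$.

Use rate $m$ at the root and after the types, and rate $1$ in the stopping game. This schedule has width $2$ and cost $O(m)$, so $\Gamma=\Theta(m)$.

| Method | Iterations | Touches per iteration | Total |
|---|---|---|---|
| External sampling, bound (1) | $m^2/\epsilon^2$ | $m$ | $m^3/\epsilon^2$ |
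| External sampling, bound (2) | $m/\epsilon^2$ | $m$ | $m^2/\epsilon^2$ |
| Balanced outcome sampling [7, 8] | $m\ln m/\epsilon^2$ | $m$ | $m^2\ln m/\epsilon^2$ |
| Theorem 2 | $m/\epsilon^2$ | $\ln m$ | $m\ln m/\epsilon^2$ |
| Theorem 3 | $m/\epsilon$ | $\ln m/\epsilon$ | $m\ln m/\epsilon^2$ |

Table 1: Orders of the guarantees for accuracy $\epsilon\Delta$ at fixed confidence. The third row omits the depth factors in the published iteration bounds.

There are gains in shallow games too. Replace the stopping game by one decision with $m^2$ actions, so that $\Gamma=\Theta(m^2)$. At fixed accuracy, the bound for external sampling is $m$ iterations of cost $m^2$, and the bound for outcome sampling is $m^2\ln m$ iterations. Theorem 2 gives $m$ iterations of cost $m\ln m$.

## 6 Conclusion

External sampling preserves the regret of a full traversal, but on unbalanced trees it can cost polynomially more than is needed. Threshold sampling preserves that regret at a cost within one logarithm of the least possible, on every decision tree. The same constant $\Gamma$ governs all smaller budgets and the cost of accelerated self-play.

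Three questions remain. We have not determined the exact logarithmic factor for each tree. Our schedule uses the tree and its costs, and it would be useful to learn them during the run. We also do not know how closely regret matching can approach Theorem 2.

## A Appendix

We give the algorithm in detail, then prove the facts we need about $\Phi$ and the sampling error. These yield a bound for every schedule (Theorem 5), followed by the proofs of Theorems 2 and 3. The last two sections prove Theorems 1 and 4.

### A.1 Threshold Sampling Algorithm

**Algorithm 1** Estimating player $i$'s payoff vector

```
estimate ← 0;  b ← ⌈r(∅)⌉
repeat b times:
    draw U uniformly from [0, b]
    if r(∅) ≥ U then Walk(root, ∅)
return estimate

Walk(h, s):
    if h is terminal:
        estimate[s] ← estimate[s] + u(h)/r(s)
    else if h lies in an information set I of player i:
        for each a with r(Ia) ≥ U: Walk(ha, Ia)
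    else:
        draw a from chance or from the opponent's strategy
        Walk(ha, s)
```

If the actions are sorted by rate, the loop can stop at the first one that fails the test. Only values of (3) on touched paths change, and each sum in (3) can be corrected term by term. The update therefore takes a constant number of arithmetic operations, exponentials and logarithms per touch.

### A.2 Preliminaries

Let $x=x[G]$ have strategy $\sigma$, and let $y$ be the realization plan of any strategy $\nu$. Write $\mathrm{Ent}$ for Shannon entropy and define

$$D(y,x)=\sum_I\tau_I\,y(I)\,\mathrm{KL}(\nu_I\|\sigma_I).$$

Multiply $\tau_I\ln\sigma(a|I)=\Phi_{Ia}-\Phi_I$ by $y(Ia)$ and sum over $Ia$. The right side telescopes to $\langle y,G\rangle-\Phi(G)$, so

$$\langle y,G\rangle+\sum_I\tau_I\,y(I)\,\mathrm{Ent}(\nu_I)=\Phi(G)-D(y,x[G]).\tag{4}$$

Thus $\Phi(G)$ is the maximum of the left side over $y$. In particular, $\Phi$ is convex and $\Phi(G)\ge\max_y\langle y,G\rangle$. Moreover,

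$$\Phi(G+v)-\Phi(G)=\max_y\{\langle y,v\rangle-D(y,x[G])\}\ge\langle x[G],v\rangle,\tag{5}$$

with the maximum attained at $y=x[G+v]$.

For a schedule $r$, put

$$\Lambda(r)=\max_y\sum_I\rho_I\,y(I)\,\mathrm{Ent}(\nu_I),\qquad\bar\rho=\max_I\rho_I.$$

**Lemma 2** *$\Lambda(1)=\ln V$, $\Lambda(r)\le w(r)\ln n$, $\bar\rho\le w(r)$, and $\Phi(0)\le\alpha\ln V+\Lambda(r)/\eta$.*

**Proof:** With all temperatures equal to $1$ and $G=0$, recursion (3) computes $\ln V(s)$. Together with (4), this gives the first and last claims.

For the others, let $\Lambda_s,w_s,n_s$ and $\Lambda_I,w_I,n_I$ denote the corresponding quantities for subtrees. The largest value of $1/r$ below $I$ occurs at a leaf, so $\rho_I\le w_I\le w(r)$.

We show $\Lambda_s\le w_s\ln n_s$ by induction. Both sides vanish at a leaf. Since $w_I=\max_aw_{Ia}$,

$$\Lambda_I\le w_I\max_{\nu_I}\Big\{\sum_a\nu(a|I)\ln n_{Ia}+\mathrm{Ent}(\nu_I)\Big\}=w_I\ln n_I.$$

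At an inner sequence, $\Lambda$, $w$ and $n$ are sums over the children, which completes the induction. ■

Call a set of sequences **exclusive** if the paths to any two of its members take different actions at a common information set. A realization plan sums to at most $1$ over an exclusive set. Two terminal histories in one block part at a decision of the player, so their last sequences are distinct, and these sequences form an exclusive set.

Put $\tau_{Ia}=\tau_I$ and $\tau_\emptyset=\max_I\tau_I$.

**Lemma 3** *Let $x=x[G]$. If $v$ has exclusive support and $|v(s)|\le\tau_s$ for all $s$, then*

$$\Phi(G+v)-\Phi(G)\le\langle x,v\rangle+\sum_s x(s)v(s)^2/\tau_s.$$

**Proof:** Let $\mathcal X$ be the support, and let $\mathcal J$ be the set of information sets on paths to its members. For a plan $y$, set

$$\kappa(s)=y(s)\ln\frac{y(s)}{x(s)}-y(s)+x(s)\ge0.$$

Then $\kappa(\emptyset)=0$, and direct expansion gives

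$$y(I)\,\mathrm{KL}(\nu_I\|\sigma_I)=\sum_a\kappa(Ia)-\kappa(\text{parent of }I).$$

Multiply by $\tau_I$ and sum over $\mathcal J$. By exclusivity, the parents of the members of $\mathcal J$ are distinct and lie outside $\mathcal X$. Each nonempty parent is $I'a'$ for some $I'\in\mathcal J$ with $\tau_{I'}\ge\tau_I$. Every negative term is therefore absorbed by a separate positive term outside $\mathcal X$, and

$$D(y,x)\ge\sum_{s\in\mathcal X}\tau_s\kappa(s).$$

Insert this in (5) and maximize over each $y(s)\ge0$ separately. The result is $\sum_{s\in\mathcal X}\tau_sx(s)(e^{v(s)/\tau_s}-1)$. Finish with $e^z\le1+z+z^2$ for $|z|\le1$. ■

Define $\|v\|=\max_x\sum_sx(s)|v(s)|$. Every payoff vector has $\|g\|\le1$. The next lemma is a dual form of the strong convexity result in [5].

**Lemma 4** *If $\|v\|\le\alpha$, then $\Phi(G+v)-\Phi(G)-\langle x[G],v\rangle\le\|v\|^2/\alpha$.*

**Proof:** Assume $v\ne0$. Let $\ell(s)=|v(s)|+\sum_{I\in\mathrm{ch}(s)}\ell(I)$ and $\ell(I)=\max_a\ell(Ia)$, so that $\ell(\emptyset)=\|v\|$.

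Give $\emptyset$ an interval of length $\|v\|$. Inside the interval of each $s$, choose disjoint subintervals: one of length $|v(s)|$ reserved for $s$, and one of length $\ell(I)$ for each child $I$. Give the interval of $I$ to every $Ia$.

Pick a uniform point of the root interval. Let $\hat v(s)=\|v\|\operatorname{sign}v(s)$ if the point lies in the interval reserved for $s$, and $\hat v(s)=0$ otherwise. Then $\mathbf E\hat v=v$, and $\hat v$ has exclusive support. Apply Jensen's inequality and Lemma 3, using $\tau_s\ge\alpha$. ■

### A.3 Sampling Error

Consider $T$ successive calls to Algorithm 1, with errors $\xi^t=\tilde g^t-g^t$. A process is *predictable* if its $t$-th term is determined before the $t$-th call. For $\delta\in(0,1]$, let

$$E_\delta=\eta T+\bar\rho\ln(1/\delta)/\eta.$$

**Lemma 5** *Let $\eta\le1/2$ and $2|\lambda|\eta\le1$. For predictable plans $y^t$ and vectors $P^t$, each of the following holds with probability at least $1-\delta$:*

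$$-\sum_t\langle y^t,\xi^t\rangle\le E_\delta,\qquad\sum_t\big[\Phi(P^t+\lambda\xi^t)-\Phi(P^t)\big]\le(2|\lambda|+4\lambda^2)E_\delta.$$

**Proof:** Reveal the $bT$ blocks one at a time, with expectations conditional on the past. Let $\zeta$ be the contribution of the next block, and let $Y=\langle y,\zeta\rangle$ for a plan $y$ determined before that block. Exclusivity gives $0\le Y\le\bar\rho$. Since $\mathbf E\zeta=g^t/b$, we also have $\mathbf EY\le1/b$. Hence

$$\mathbf E\,e^{\beta(Y-\mathbf EY)}\le e^{\beta^2\bar\rho/b}\qquad(|\beta|\le1/\bar\rho).$$

Take $\beta=\pm\eta/\bar\rho$, iterate over the blocks, and apply Markov's inequality. For either fixed sign, with probability at least $1-\delta$,

$$\pm\sum_{\text{blocks}}(Y-\mathbf EY)\le E_\delta.\tag{6}$$

This proves the first claim.

For the second, pass from $P^t$ to $P^t+\lambda\xi^t$ by adding $\lambda(\zeta-\mathbf E\zeta)$ one block at a time. Let $P$ be the current point and take $y=x[P]$. Convexity gives

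$$\Phi(P+\lambda(\zeta-\mathbf E\zeta))\le\tfrac12\Phi(P+2\lambda\zeta)+\tfrac12\mathbf E\,\Phi(P-2\lambda\zeta).$$

Since $\zeta(s)\le1/r(s)\le\eta\tau_s$, Lemma 3 applies to $\pm2\lambda\zeta$, with quadratic term at most $4\lambda^2\eta Y$. The increase in $\Phi$ is therefore at most

$$(\lambda+2\lambda^2\eta)(Y-\mathbf EY)+4\lambda^2\eta\,\mathbf EY.$$

Sum over the blocks, and use (6), $\mathbf EY\le1/b$ and $|\lambda+2\lambda^2\eta|\le2|\lambda|$. ■

### A.4 General Threshold Sampling Bound

**Theorem 5** *For any schedule $r$, put $L=\Lambda(r)+\bar\rho\ln(2/p)$, $\eta=\sqrt{L/T}$ and $\alpha=\sqrt{T/\ln V}$. With probability at least $1-p$, threshold sampling satisfies*

$$R^T\le3\sqrt{\ln V/T}+24\sqrt{L/T}.$$

**Proof:** Since $R^T\le1$, we may assume $\eta\le1/2$ and $\alpha\ge1$. Let $G^t$ and $\Xi^t$ be the sums of the first $t$ estimates and errors. To handle all comparison strategies at once, we track the errors with a second copy of the potential, as in [19]. For every $x$,

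$$\sum_t\langle x,g^t\rangle=\langle x,G^T\rangle+\langle x,-\Xi^T\rangle\le\Phi(G^T)+\Phi(-\Xi^T).$$

Apply Lemma 5 with $(P^t,\lambda)=(G^{t-1}+g^t,1)$ and with $(P^t,\lambda)=(-\Xi^{t-1},-1)$. With probability at least $1-2\delta$,

$$TR^T\le2\Phi(0)+12E_\delta+\sum_te^t,\qquad e^t=\Phi(G^{t-1}+g^t)-\Phi(G^{t-1})-\langle x^t,g^t\rangle.\tag{7}$$

This holds however the plans $x^t$ are chosen. For $x^t=x[G^{t-1}]$, Lemma 4 gives $e^t\le1/\alpha$. With $\delta=p/2$, Lemma 2 now yields

$$TR^T\le2\alpha\ln V+T/\alpha+12L/\eta+12\eta T.$$

Substituting $\alpha$ and $\eta$ proves the theorem. ■

### A.5 Specific Variants

**Proof of Theorem 2:** Use $r=\min\{1,r_k\}$. Lemma 1 bounds the expected cost by $k$. Since $1/r\le1+1/r_k$, Lemma 2 gives

$$\Lambda(r)\le\ln V+(\Gamma/k)\ln n,\qquad\bar\rho\le1+\Gamma/k.$$

Substitute these in Theorem 5 and restore the factor $\Delta$. ■

Knowledge of $T$ is not essential here. The proof also bounds the cumulative regret at any fixed earlier time. Replacing $p$ by $2^{-j}p$ without retuning multiplies that bound by at most $1+j$. Restarting at powers of two, and allowing failure probability $2^{-j}p$ for the $j$-th most recent run, therefore changes only the constant.

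**Proof of Theorem 3:** The cost bound follows from Lemma 1. Take $\alpha=4$ and

$$\eta_i=\sqrt{\Gamma_i\ln(10n_i/p)/(kT)}.$$

Exploitability is at most $1$, so we may assume both $\eta_i\le1/6$. Put $\delta=p/10$. We bound the terms $e^t$ in (7).

Fix a player and an iteration. Let $G=G^{t-1}$ and $g=g^t$. Write the prediction as $m=g'+\xi'$, where $g'$ is the payoff vector against $x[G_{-i}]$. The player uses $x=x[G+m]$. The function

$$B(v)=\Phi(G+v)-\Phi(G+m)-\langle x,v-m\rangle$$

is convex, and $e^t=B(g)-B(0)$. By (5), $B(0)=D(x,x[G])$; call this quantity $D_i^t$. Convexity gives

$$e^t\le\tfrac12B\big(m+2(g-g')\big)+\tfrac12B(m-2\xi')-D_i^t.\tag{8}$$

For the first term, fix a plan $y$ of player $i$. The sum $\sum_sy(s)|g(s)-g'(s)|$ is at most the $\ell_1$ distance between the terminal distributions that $y$ induces against the opponent's two strategies. By the chain rule, their relative entropy is at most $D_{-i}^t/\alpha$. Pinsker's inequality gives $\|g-g'\|^2\le D_{-i}^t/2$. Since $2\|g-g'\|\le4=\alpha$, Lemma 4 bounds the first term of (8) by $D_{-i}^t/4$.

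For the second term, put $P=G+g'$. By (5),

$$2\langle x,\xi'\rangle\le\Phi(P+3\xi')-\Phi(P+\xi'),\qquad\Phi(P+\xi')\ge\Phi(P)+\langle x[P],\xi'\rangle.$$

Consequently,

$$B(m-2\xi')\le[\Phi(P-\xi')-\Phi(P)]+[\Phi(P+3\xi')-\Phi(P)]-2\langle x[P],\xi'\rangle.$$

The vector $P$ is determined before the prediction is sampled. Three applications of Lemma 5 therefore bound the sum of this expression over $t$ by $(6+42+2)E_\delta$.

Now add (7) for the two players. The terms $D_{-i}^t/4-D_i^t$ have a nonpositive sum. We have used ten events, so with probability at least $1-p$,

$$T(R_1^T+R_2^T)\le\sum_i\big(2\Phi_i(0)+37E_{\delta,i}\big)\le\sum_i\big(8\ln V_i+74\eta_iT\big).$$

The last step uses Lemma 2. ■

### A.6 The Sampling Constant

**Proof of Theorem 1:** *Lower bound.* For a schedule $r$, the subtree costs and widths satisfy

$$C_s=c(s)r(s)+\max_{I\in\mathrm{ch}(s)}\sum_aC_{Ia},\qquad w_s=\sum_{I\in\mathrm{ch}(s)}\max_aw_{Ia}.$$

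At a leaf, $C_s=c(s)r(s)$ and $w_s=1/r(s)$. Monotonicity gives $r(s)w_s\ge W(s)$. Hence

$$C_sw_s\ge c(s)W(s)+\sum_{I\in\mathrm{ch}(s)}\sum_aC_{Ia}w_{Ia},$$

and induction gives $C(r)w(r)\ge\Gamma_0$.

*External sampling.* The schedule $r\equiv1$ has width $W(\emptyset)$. A pure strategy reaching that many leaves can be changed independently at the information set of each one. Thus $V\ge2^{W(\emptyset)}$, and $\Gamma\le C_{\rm es}\log_2V$.

*Outcome sampling.* Let $r$ be the realization plan that chooses actions in proportion to their numbers of leaves, a form of the balanced strategy of [3]. Induction gives $w_s=n_s/r(s)$, so $w(r)=n$. Its cost is the expected sum of $c$ along a random path, which is at most $d$.

*An explicit schedule.* Split $\mathcal S$ into the classes $\mathcal S_j=\{s:2^j\le W(s)<2^{j+1}\}$. At most $\log_2(2n)$ of them are nonempty. For a node $v$, let $m_j(v)$ be the sum of $c(s)$ over members of $\mathcal S_j$ in its subtree. Let the flow $f_j$ split at each sequence in proportion to $m_j(I)$, and arbitrarily if all these values vanish.

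For every flow $f$, and every node $v$ with $m_j(v)>0$,

$$\sum_{s\in\mathcal S_j\text{ at or below }v}c(s)\frac{f(s)}{f_j(s)}\le m_j(v)\frac{f(v)}{f_j(v)}.\tag{9}$$

This follows by induction. At an information set, add the bounds for its actions. At a sequence $s$, use $m_j(I)/f_j(I)=\sum_{I'\in\mathrm{ch}(s)}m_j(I')/f_j(s)$ for each child with $m_j(I)>0$.

For a leaf $l$, put $a_j(l)=f_j(s)/2^{j+1}$, where $s$ is the first member of $\mathcal S_j$ on the path to $l$. Put $a_j(l)=0$ if there is none. No such first member lies below another, so for every $x$,

$$\sum_{l\in\mathcal L}x(l)a_j(l)\le\sum_{\text{first members }s}x(s)f_j(s)\frac{W(s)}{2^{j+1}}\le1.$$

Every leaf lies in $\mathcal S_0$, so $a_0(l)>0$. Define

$$r(s)=\max_{l\text{ at or below }s}\Big(\sum_ja_j(l)\Big)^{-1}.$$

Then $w(r)\le\log_2(2n)$. For $s\in\mathcal S_j$ we have $r(s)\le2^{j+1}/f_j(s)$, because flows do not increase along paths. By (9),

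$$C(r)\le\sum_j2^{j+1}m_j(\emptyset)\le2\Gamma_0.$$

The construction takes a constant number of passes over the tree for each class. ■

### A.7 The Lower Bound

We now prove Theorem 4. In the games we construct, player 2 must offset an unknown bias at every leaf of player 1. Any bias that has been poorly estimated can be exploited.

**The flow.** Let $r^*$ be an optimal schedule with $w(r^*)=1$ and $C(r^*)=\Gamma$. The function

$$\frac1\Gamma\sum_sc(s)f(s)r(s)+\sum_{s\in\mathcal L}\frac{x(s)}{r(s)}$$

is continuous and convex in $r$. It is affine in $(f,x)$, which ranges over a compact convex set. Its maximum over $(f,x)$ is $C(r)/\Gamma+w(r)\ge2$. By the minimax theorem, some fixed pair $(f^*,x^*)$ makes it at least $2$ for every schedule. Therefore

$$\sum_sc(s)f^*(s)r(s)\le\Gamma\quad\Longrightarrow\quad\sum_{s\in\mathcal L}\frac{x^*(s)}{r(s)}\ge1.\tag{10}$$

Let $f'$ be the flow that splits in proportion to the subtree widths of $r^*$. Induction from the root gives $f'(s)\ge w_s$, so $f'\ge1/r^*$ on the leaves. From now on, $f=(f^*+f')/2$.

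**The reference plan.** Draw a pure strategy $X^0$ with mean realization plan $x^*$, and independent uniform variables $U_s\in[0,1]$ for the leaves. For each leaf $s=Ia$ with $X^0(s)=1$ and $U_s\le1/2$, replace $a$ by a fixed other action, followed by a fixed continuation. Call the resulting plan $X$, and put $\mu=\mathbf EX$.

If $X^0(s)=1$, then $X(s)=\mathbf 1\{U_s>1/2\}$. If $X^0(s)=0$, then $X(s)$ does not depend on $U_s$.

**The game.** Draw the parameter $\theta$ uniformly from $[-1/8,1/8]^{\mathcal L}$. At the root, chance makes one hidden *deal* with the following independent parts:

- a fair coin;
- for each inner sequence $s$, a successor $I\in\mathrm{ch}(s)$, chosen with probability $f(I)/f(s)$;
- for each leaf $s$, a bit $\beta_s$ with mean $1/2+\theta_s$;
- a leaf $s^\circ$, equal to $s$ with probability $f(s)\mu(s)$.

On heads, player 1 moves through the decision tree, meeting the dealt successors, until reaching a leaf $s$. Player 2 observes only $s$ and chooses $a\in\{-1/8,1/8\}$. Player 1 receives $\beta_s-a$.

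On tails, player 1 does not move. Player 2 observes only $s^\circ$ and chooses $a$, and player 1 receives $a$. Player 2 never sees the coin.

Pad the segments with one-outcome chance moves so that each has exactly $c(s)$ histories. This is possible because $c\ge3$. The payoff range is $\Delta=5/4$.

If $y_s$ is player 2's mean action at $s$, the expected payoff is

$$v^*+\frac12\sum_{s\in\mathcal L}f(s)\big(x(s)-\mu(s)\big)(\theta_s-y_s),\qquad v^*=\frac14+\frac12\sum_{s\in\mathcal L}f(s)\mu(s)\theta_s.$$

The choices $x=\mu$ and $y=\theta$ show that $v^*$ is the value of the game. Any profile containing $y$ therefore has exploitability at least

$$F(y)=\frac12\max_x\sum_{s\in\mathcal L}f(s)\big(x(s)-\mu(s)\big)(\theta_s-y_s).$$

**The algorithm's information.** Let $\mathcal T$ be the algorithm's transcript, including its random bits. Let $M(s)$ be the expected number of heads deals in which it touches the end of the segment after $s$. These segments share no touches except the root, so

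$$\sum_sc(s)M(s)\le2K.\tag{11}$$

Until it is revealed, the successor of $s$ in a deal is independent of the coin and of everything already seen. Hence $M(Ia)\le M(s)f(I)/f(s)$ for $I\in\mathrm{ch}(s)$. In other words, $M/f$ does not increase along paths, however the algorithm adapts.

The likelihood of $\mathcal T$ depends on $\theta$ only through the revealed bits, and it factors over the leaves. Given $\mathcal T$, the $\theta_s$ are therefore independent, with continuous distribution functions $\Psi_s$. Let $Q_s$ be the corresponding quantile functions. The next lemma uses the change-of-measure method familiar from bandit lower bounds [20].

**Lemma 6** *For every leaf $s$ and $0<\gamma\le2^{-18}$,*

$$\mathbf E\big[Q_s(1-\gamma)-Q_s(1/2)\big]\ge\frac1{64}\min\left\{1,\sqrt{\frac{\ln(1/\gamma)}{M(s)}}\right\}.$$

**Proof:** Let $\delta\le1/32$ be twice the right side. Suppose the difference of quantiles is less than $\delta$ with probability at least $1/2$. Given $\mathcal T$, the parameter $\theta_s$ exceeds its median with probability $1/2$. So the event

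$$\mathcal A=\{\theta_s+\delta>Q_s(1-\gamma)\}$$

has probability at least $1/4$.

Let $P_1$ be the law of $(\theta,\mathcal T)$ conditioned on $\theta_s\le1/8-\delta$, an event of probability at least $7/8$. Then $P_1(\mathcal A)\ge1/8$.

Under $P_2$, draw $\theta$ in the same way but generate the transcript with $\theta_s+\delta$ in place of $\theta_s$. The shifted parameter and the transcript then have their original law, conditioned on an event of probability at least $7/8$. Thus $P_2(\mathcal A)\le2\gamma$.

Data processing gives

$$\mathrm{KL}(P_1\|P_2)\ge\tfrac18\ln\tfrac1{2\gamma}-\ln2\ge\tfrac1{16}\ln\tfrac1\gamma.$$

On the other hand, all bit means lie in $[3/8,5/8]$, so each revealed bit at $s$ contributes at most $64\delta^2/15$ to the relative entropy. The chain rule gives

$$\mathrm{KL}(P_1\|P_2)\le\tfrac87\cdot\tfrac{64}{15}\,\delta^2M(s)\le\tfrac5{1024}\ln\tfrac1\gamma,$$

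a contradiction. The difference of quantiles is therefore at least $\delta$ with probability at least $1/2$. ■

**Proof of Theorem 4:** *(a)* Since $K$ is an upper bound on the cost, we may assume $K\ge\Gamma$. Build $X$ from $U_s=\Psi_s(\theta_s)$ and an independent $X^0$. These $U_s$ are independent, uniform, and independent of $\mathcal T$, so $\mathbf E[X\mid\mathcal T]=\mu$. The output $y$ is a function of $\mathcal T$, and hence

$$\mathbf EF(y)\ge\frac12\sum_{s\in\mathcal L}f(s)\,\mathbf E\,\mathrm{Cov}\big(X(s),\theta_s\mid\mathcal T\big).\tag{12}$$

By the construction of $X$, the covariance equals

$$\tfrac12x^*(s)\,\mathbf E\big[\,|\theta_s-Q_s(1/2)|\mid\mathcal T\big].$$

The conditional expectation here is at least $\gamma\,(Q_s(1-\gamma)-Q_s(1/2))$. Lemma 6 with $\gamma=2^{-18}$ therefore gives an absolute constant $c_1>0$ such that

$$\mathbf EF(y)\ge c_1\sum_{s\in\mathcal L}\frac{x^*(s)f(s)}{\sqrt{1+M(s)}}.\tag{13}$$

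Put $\lambda=4K/\Gamma\ge4$ and define the schedule

$$r=\frac12\left(r^*+\frac{M}{\lambda f}\right).$$

By (11) and $f^*\le2f$, it satisfies the premise of (10). On the leaves, $fr^*\ge1/2$. It follows that $1+M\le2\lambda fr$ and $f\ge1/(4r)$ there, so

$$\frac{f(s)}{\sqrt{1+M(s)}}\ge\frac1{\sqrt{8\lambda}\;r(s)}.$$

Equations (10) and (13) now give $\mathbf EF(y)\ge c_1\sqrt{\Gamma/(32K)}$.

*(b)* On iteration $t$, let the opponent use as $y^t$ the conditional mean of $\theta$, given the transcript up to the choice of $x^t$. With $\bar y$ the average of the $y^t$,

$$R_1^T=F(\bar y)+\frac1{2T}\sum_t\sum_{s\in\mathcal L}f(s)\big(\mu(s)-x^t(s)\big)(\theta_s-y_s^t).$$

The last sum has mean zero. Since $\bar y$ is a function of the transcript, the bound from (a) applies to it.

*A single decision.* Here $f\equiv1$ and $\Gamma=3(n+1)$. For $n<2^{18}$, the claim follows by decreasing $c_0$. Otherwise, use the same game with $\mu$ uniform, and let $X$ choose the leaf with the largest $U_s$. Equation (12) still holds, and

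$$\mathrm{Cov}\big(X(s),\theta_s\mid\mathcal T\big)=\frac1n\int\big(\Psi_s(z)-\Psi_s(z)^n\big)\,dz\ge\frac{Q_s(1-1/n)-Q_s(1/2)}{4n}.$$

The inequality holds because $u-u^n\ge1/4$ on $[1/2,1-1/n]$. By (11), at least half of the leaves have $M(s)\le2K/n$. Lemma 6 with $\gamma=1/n$ then gives

$$\mathbf EF(y)\ge\frac1{1024}\min\left\{1,\sqrt{\frac{n\ln n}{2K}}\right\}.$$

This proves (a) with $\Gamma\ln n$ in place of $\Gamma$, and (b) follows as before. ■
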